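\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsfonts,amsthm}
\usepackage{natbib}
\usepackage{thm-restate}
\usepackage[linktocpage]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\sol}{\mathsf{sol}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\rand}{\mathsf{rand}}
\newcommand{\grpma}{\mathsf{GrpMA}}
\newcommand{\grpcal}{\mathsf{GrpCal}}
\newcommand{\grpmc}{\mathsf{GrpMC}}
\newcommand{\grplma}{\mathsf{GrpLMA}}
\DeclareMathOperator*{\E}{\mathbb E}

\title{Omnipredictors for Constrained Optimization via Tangent Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

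\begin{document}
\maketitle

\begin{abstract}
Hu, Livni-Navon, Reingold and Yang (ICML 2023) showed that group-wise multiaccuracy and multicalibration allow one predictor to solve many loss minimization tasks whose objectives and constraints are revealed after training. We give a short, self-contained proof of all three of their main theorems, with the original hypotheses and constants. For convex Lipschitz tasks, the known proof imports a covariance argument, because multicalibration does not make a convex loss look the same under real and simulated outcomes. We observe that it does so for the \emph{tangent} to the loss at a suitable average action, and that this is enough. The imported argument becomes unnecessary, and the three theorems follow from one chain of three equalities and an inequality.
\end{abstract}

\tableofcontents

\section{Introduction}

A hospital may estimate each patient's risk of readmission long before it decides how to use the estimates. The cost of a follow-up visit, the number of visits it can afford and the rules for sharing them among districts may all be settled later. An \emph{omnipredictor} \citep{GKRSW} is a predictor that can be treated as the truth when the time comes: the resulting decisions compete with the best hypothesis in a class $\cC$. \citet{HLRY} extended this notion to decisions with constraints and derived it from group-wise forms of multicalibration \citep{HKRR}. This paper simplifies that derivation.

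\paragraph{Two Routes to Omniprediction.}
The central step is to match the performance of a hypothesis $c\in\cC$ by a rule that sees only the group of an individual and the prediction $p$. The shorter known route is \emph{outcome indistinguishability} \citep{DKRRY,GHKRW}. One shows that the loss of $c$ barely changes when real outcomes are replaced by outcomes simulated from $p$, and then works in the simulation, where $p$ is exactly right. For general convex Lipschitz losses this route is blocked: \citet{GHKRW} show that multicalibration does not imply their indistinguishability condition even for the fourth-power loss.

The convex Lipschitz theorem of \citet{HLRY} therefore takes a longer route. Call a set of individuals with the same group and prediction a \emph{cell}. The proof (i) replaces $p$ by the true mean outcome of each cell, to turn multicalibration into a covariance bound; (ii) conditions on the outcome and applies Jensen's inequality, producing two actions per cell; (iii) bounds their distance from the mean action by the covariance; (iv) merges them using the Lipschitz assumption; and (v) returns to $p$ using calibration. Steps (ii)--(iv) are imported as a theorem of \citet{GKRSW}.

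\subsection{Our Contributions}

\paragraph{Indistinguishability for the Tangent.}
We show that the shorter route suffices in every case. Let $\bar c$ be the average of $c$ on each cell, and let $\ell$ be the tangent at $\bar c$ to a convex objective or constraint $f$. With $R$ and $R_p$ denoting expected values under real and simulated outcomes,
\[
R_p(f,\bar c)\;=\;R_p(\ell,\bar c)\;=\;R_p(\ell,c)\;\approx\;R(\ell,c)\;\le\;R(f,c).
\]
The first and last steps say that a tangent touches the function and lies below it. The middle steps hold because $\ell$ is affine in the action on each cell: affine functions commute with averaging, and they are the tests that calibration and multicalibration control. This line replaces (i)--(v). It involves no auxiliary predictor, no conditioning on the outcome and no covariance estimate.

\paragraph{One Proof for the Three Theorems.}
For randomized actions every function is already affine in the distribution of the action, so the same line applies with $\ell=f$. Theorems 4.4, 4.6 and 4.7 of \citet{HLRY}, and the randomized variant of the first, then each follow by writing down one test function (Section~\ref{sec:omni}). The original development uses a reduction lemma, a claim and nine further lemmas, one of them imported. Ours uses one lemma, and the only fact it needs about convex functions is that they have supporting tangents at interior points. The substantive saving is in the convex Lipschitz theorem. The other proofs were already elementary, and there the gain is that they no longer need separate arguments.

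\paragraph{No Loss in the Constant.}
The tangent gives the same constant $15$ as the longer route, and we show that this constant is optimal (Appendix~\ref{sec:counter}). The proof also needs less: only the difference between the losses for the two outcomes has to be Lipschitz (Remark~\ref{rem:weaker}).

\subsection{Related Work}

The closest work is \citet{HLRY}, to whose arXiv version our theorem numbers refer. The definitions and theorem statements are theirs. So are the use of cell averages and cell distributions as competitors, and the $\varepsilon/3$ accounting that ends the proof of our lemma. Identity~\eqref{eq:oi}, which turns indistinguishability into a residual test, comes from \citet{GHKRW}.

The covariance argument is due to \citet{GKRSW}, and \citet{GKR} extend it to swap omniprediction. Short proofs by indistinguishability appear in \citet{DLLT}, \citet{OKK} and \citet{NR}. These assume accuracy on tests formed from the level sets of $c$ or from the loss composed with $c$, which multicalibration with respect to a real-valued class $\cC$ does not provide. Constraints are also studied by \citet{GGJKMR} for fair classification and by \citet{BLR} in an online model.

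Passing to a tangent is a classical device. It is the textbook proof of Jensen's inequality, and the standard reduction from convex to linear losses in online learning \citep{Z}. For the squared loss, the link between residual correlations and loss underlies the characterizations of multicalibration by \citet{GHKRS} and \citet{GKR}. What we add is to apply indistinguishability to the tangent at the cell average. We are not aware of an earlier proof of these theorems along this line.

\section{Problem Setup}

We recall the setting of \citet{HLRY}. Fix a distribution $\cD$ on $X\times\{0,1\}$, a group partition $g:X\to[t]$, a predictor $p:X\to[0,1]$ with finite range, an action set $A$, a class $\cC$ of functions $X\to A$, and $\varepsilon\ge0$. Finiteness of the range is part of their definition of all the calibration conditions below. As usual, functions are measurable and the expectations defining a task are assumed to exist.

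\subsection{Constrained Loss Minimization Tasks}

A \emph{task} $T$ consists of an objective $f_0$ and constraints $(f_j)_{j\in J}$, all functions $X\times A\times\{0,1\}\to\bR$. We call these the \emph{functions of $T$}. A \emph{group function} is one that depends on $x$ only through $g(x)$. For a distribution $\mu\in\Delta_A$ over actions, put $f(x,\mu,y):=\E_{a\sim\mu}f(x,a,y)$. For a deterministic or randomized action function $h$, put
\[
R(f,h):=\E_{(x,y)\sim\cD}f(x,h(x),y).
\]
The set $\sol_\cD(T,\beta,\varepsilon)$ consists of all $h$ with $R(f_0,h)\le\beta$ and $R(f_j,h)\le\varepsilon$ for all $j\in J$. For a class $H$, the value $\opt_\cD(T,H,\varepsilon)$ is the infimum of $R(f_0,h)$ over those $h\in H$ with $R(f_j,h)\le\varepsilon$ for all $j\in J$.

\subsection{Omnipredictors and Simulated Outcomes}

The \emph{simulated distribution} $\cD_p$ draws $x$ as $\cD$ does and then sets $y=1$ with probability $p(x)$. We define $R_p$, $\sol_{\cD_p}$ and $\opt_{\cD_p}$ by using $\cD_p$ in place of $\cD$.

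\begin{definition}\label{def:omni}
Given a class $\cT$ of tasks and a class $\cC_p$ of action functions, $p$ is a $(\cT,\cC,\cC_p,\varepsilon)$-omnipredictor if
\[
\cC_p\cap\sol_{\cD_p}(T,\beta+\varepsilon/3,2\varepsilon/3)\subseteq\sol_\cD(T,\beta^*+\varepsilon,\varepsilon)
\]
for each $T\in\cT$ for which $\beta^*:=\opt_\cD(T,\cC,0)$ and $\beta:=\opt_{\cD_p}(T,\cC_p,\varepsilon/3)$ are finite.
\end{definition}

The \emph{cells} are the finitely many non-empty sets $\{x:g(x)=i,\ p(x)=v\}$. We write $\cC_p(g)$ for the class of cellwise constant functions $X\to A$, and $\cC_p^\rand(g)$ for the class of cellwise constant functions $X\to\Delta_A$.

\subsection{Group Multiaccuracy and Multicalibration}

For a test $w:X\to\bR$, let $\err(w):=\E_{(x,y)\sim\cD}[(y-p(x))w(x)]$. This is linear in $w$.

\begin{definition}
The predictor $p$ belongs to each set below if $|\err(w)|\le\delta$ for all tests $w$ in its row, where $c$ ranges over $\cC$.
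\begin{center}
\upshape
\begin{tabular}{lll}
calibration & $\grpcal(g,\delta)$ & $w=u$, with $u:X\to[-1,1]$ cellwise constant\\
multiaccuracy & $\grpma(\cC,g,\delta)$ & $w=\tau(g)\,c$, with $\tau:[t]\to[-1,1]$\\
multicalibration & $\grpmc(\cC,g,\delta)$ & $w=u\,c$, with $u:X\to[-1,1]$ cellwise constant\\
level-set multiaccuracy & $\grplma(\cC,g,\delta)$ & $w=\tau(g,c)$, with $\tau:[t]\times A\to[-1,1]$
\end{tabular}
\end{center}
\end{definition}

Let $\partial f(x,a):=f(x,a,1)-f(x,a,0)$, and abbreviate the test $x\mapsto\partial f(x,h(x))$ to $\partial f(h)$. Taking expectations of $f(x,h(x),y)=f(x,h(x),0)+y\,\partial f(x,h(x))$ under $\cD$ and $\cD_p$ gives, for any $f$ and $h$,
\begin{equation}\label{eq:oi}
R(f,h)=R_p(f,h)+\err(\partial f(h)).
\end{equation}

\section{Our Approach}\label{sec:approach}

To a hypothesis $c\in\cC$ and a group function $f$ we attach an \emph{average} $\bar c\in\cC_p$ and a \emph{tangent} $\ell$. There are two settings.
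\begin{itemize}
\item In the \emph{deterministic setting}, $A=[0,1]$, each $f(x,\cdot,y)$ is convex, and $\cC_p=\cC_p(g)$. We let $\bar c(x)$ be the conditional mean of $c$ on the cell of $x$, and set
\begin{equation}\label{eq:tangent}
\ell(x,a,y):=f(x,\bar c(x),y)+s_y(x)\,(a-\bar c(x)).
\end{equation}
Here $s_y(x)$ is the right derivative of $f(x,\cdot,y)$ at $\bar c(x)$ if $0<\bar c(x)<1$, and $s_y(x):=0$ otherwise. On a cell where the mean $\bar c$ is $0$ or $1$, we have $c=\bar c$ almost surely.
\item In the \emph{randomized setting}, $\cC_p=\cC_p^\rand(g)$ and convexity is not assumed. We let $\bar c(x)$ be the conditional distribution of $c$ on the cell of $x$, and set $\ell:=f$.
\end{itemize}
On cells of probability zero, $\bar c$ is any fixed action. In both settings $\ell$ depends on $x$ only through its cell. Moreover $\bar c$ does not depend on $f$, so a single competitor serves the objective and all the constraints.

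\begin{restatable}{lemma}{lmtangent}\label{lm:tangent}
In either setting, let $B>0$ and $p\in\grpcal(g,\varepsilon/(3B))$. Suppose that every function $f$ of every task in $\cT$ is a group function with $|\partial f|\le B$, and that for every $c\in\cC$ its tangent $\ell$ satisfies
\[
|\err(\partial\ell(c))|\le\varepsilon/3.
\]
Then $p$ is a $(\cT,\cC,\cC_p,\varepsilon)$-omnipredictor.
\end{restatable}

The proof, in Appendix~\ref{sec:proof-lemma}, is the chain displayed in the introduction.

\section{Omnipredictors from Group Multiaccuracy and Multicalibration}\label{sec:omni}

We now state Theorems 4.4, 4.6 and 4.7 of \citet{HLRY}, in that order. Each is deduced from Lemma~\ref{lm:tangent} in Appendix~\ref{sec:proof-omni}. The words \emph{convex} and \emph{Lipschitz} refer to the action, with $x$ and $y$ fixed. A function $f$ is \emph{special} if $\partial f(x,a)=\tau_1(g(x))+\tau_2(g(x))\,a$ for some $\tau_1,\tau_2:[t]\to[-1,1]$.

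The first theorem covers the squared and absolute losses (up to scaling) under budget or parity constraints. We include its randomized variant.\footnote{The variant is their Theorem C.9. Its printed conclusion names $\cC_p(g)$, but its announcement in their Section~4 and its proof both concern $\cC_p^\rand(g)$, as stated here.}

\begin{restatable}{theorem}{thmspecial}\label{thm:special}
Suppose $A=[0,1]$, all functions of the tasks in $\cT$ are special group functions, and $p\in\grpma(\cC,g,\varepsilon/6)\cap\grpcal(g,\varepsilon/6)$. Then $p$ is a $(\cT,\cC,\cC_p^\rand(g),\varepsilon)$-omnipredictor. If the functions are also convex, then $p$ is a $(\cT,\cC,\cC_p(g),\varepsilon)$-omnipredictor.
\end{restatable}

The second theorem is the one that previously needed the covariance argument.

\begin{restatable}{theorem}{thmconvex}\label{thm:convex}
Suppose $A=[0,1]$, all functions $f$ of the tasks in $\cT$ are convex $1$-Lipschitz group functions with $|\partial f|\le1$, and $p\in\grpmc(\cC,g,\varepsilon/15)\cap\grpcal(g,\varepsilon/15)$. Then $p$ is a $(\cT,\cC,\cC_p(g),\varepsilon)$-omnipredictor.
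\end{restatable}

The third allows arbitrary dependence on the action.

\begin{restatable}{theorem}{thmgeneral}\label{thm:general}
Suppose $A$ is finite and non-empty, all functions $f$ of the tasks in $\cT$ are group functions with $|\partial f|\le1$, and $p\in\grplma(\cC,g,\varepsilon/3)\cap\grpcal(g,\varepsilon/3)$. Then $p$ is a $(\cT,\cC,\cC_p^\rand(g),\varepsilon)$-omnipredictor.
\end{restatable}

\begin{thebibliography}{99}\small

\bibitem[Bechavod et~al.(2025)]{BLR}
Y.~Bechavod, J.~Lu and A.~Roth. Online omniprediction with long-term constraints. arXiv:2509.11357, 2025.

\bibitem[Dwork et~al.(2021)]{DKRRY}
C.~Dwork, M.~P. Kim, O.~Reingold, G.~N. Rothblum and G.~Yona. Outcome indistinguishability. In \emph{STOC}, 2021.

\bibitem[Dwork et~al.(2023)]{DLLT}
C.~Dwork, D.~Lee, H.~Lin and P.~Tankala. From pseudorandomness to multi-group fairness and back. In \emph{COLT}, 2023. arXiv:2301.08837.

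\bibitem[Globus-Harris et~al.(2023a)]{GGJKMR}
I.~Globus-Harris, V.~Gupta, C.~Jung, M.~Kearns, J.~Morgenstern and A.~Roth. Multicalibrated regression for downstream fairness. In \emph{AIES}, 2023.

\bibitem[Globus-Harris et~al.(2023b)]{GHKRS}
I.~Globus-Harris, D.~Harrison, M.~Kearns, A.~Roth and J.~Sorrell. Multicalibration as boosting for regression. In \emph{ICML}, 2023.

\bibitem[Gopalan et~al.(2022)]{GKRSW}
P.~Gopalan, A.~T. Kalai, O.~Reingold, V.~Sharan and U.~Wieder. Omnipredictors. In \emph{ITCS}, 2022. arXiv:2109.05389.

\bibitem[Gopalan et~al.(2023a)]{GHKRW}
P.~Gopalan, L.~Hu, M.~P. Kim, O.~Reingold and U.~Wieder. Loss minimization through the lens of outcome indistinguishability. In \emph{ITCS}, 2023. arXiv:2210.08649.

\bibitem[Gopalan et~al.(2023b)]{GKR}
P.~Gopalan, M.~P. Kim and O.~Reingold. Swap agnostic learning, or characterizing omniprediction via multicalibration. In \emph{NeurIPS}, 2023. arXiv:2302.06726.

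\bibitem[H\'ebert-Johnson et~al.(2018)]{HKRR}
\'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold and G.~N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

\bibitem[Hu et~al.(2023)]{HLRY}
L.~Hu, I.~Livni-Navon, O.~Reingold and C.~Yang. Omnipredictors for constrained optimization. In \emph{ICML}, 2023. arXiv:2209.07463.

\bibitem[Noarov and Roth(2026)]{NR}
G.~Noarov and A.~Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

\bibitem[Okoroafor et~al.(2025)]{OKK}
P.~Okoroafor, R.~Kleinberg and M.~P. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.

\bibitem[Zinkevich(2003)]{Z}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lm:tangent}}\label{sec:proof-lemma}

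\lmtangent*
\begin{proof}
Fix $T\in\cT$ with $\beta^*$ and $\beta$ finite. For every $c\in\cC$ and every function $f$ of $T$,
\begin{equation}\label{eq:chain}
R_p(f,\bar c)=R_p(\ell,\bar c)=R_p(\ell,c)=R(\ell,c)-\err(\partial\ell(c))\le R(f,c)+\varepsilon/3.
\end{equation}
The first equality holds because $\ell$ and $f$ agree at $\bar c$. For the second, the simulated value
\[
\varphi(a):=(1-p(x))\,\ell(x,a,0)+p(x)\,\ell(x,a,1)
\]
is the same function of $a$ for all $x$ in a cell. The mean of $\varphi(c)$ on the cell is therefore $\varphi(\bar c)$: in the deterministic setting because $\varphi$ is affine, and in the randomized setting by the definition of $\bar c$. The third equality is \eqref{eq:oi}. The inequality uses the hypothesis and the almost sure bound $\ell(x,c(x),y)\le f(x,c(x),y)$. That bound is trivial in the randomized setting. In the deterministic setting it is the supporting line inequality where $0<\bar c<1$, and elsewhere $c=\bar c$ almost surely.

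If $c\in\cC$ has $R(f_j,c)\le0$ for all $j\in J$, then \eqref{eq:chain} gives $R_p(f_j,\bar c)\le\varepsilon/3$ for all $j\in J$. Hence $\beta\le R_p(f_0,\bar c)\le R(f_0,c)+\varepsilon/3$. Taking the infimum over such $c$ gives $\beta\le\beta^*+\varepsilon/3$.

Now let $h\in\cC_p\cap\sol_{\cD_p}(T,\beta+\varepsilon/3,2\varepsilon/3)$. For each function $f$ of $T$, the test $\partial f(h)$ is cellwise constant and bounded by $B$, so \eqref{eq:oi} and calibration give $R(f,h)\le R_p(f,h)+\varepsilon/3$. Thus $R(f_j,h)\le\varepsilon$ for all $j\in J$, and $R(f_0,h)\le\beta+2\varepsilon/3\le\beta^*+\varepsilon$.
\end{proof}

\section{Proofs for Section~\ref{sec:omni}}\label{sec:proof-omni}

It remains to identify the test $\partial\ell(c)$. In the randomized setting it is $\partial f(c)$. In the deterministic setting, \eqref{eq:tangent} gives
\begin{equation}\label{eq:test}
\partial\ell(c)=\partial f(\bar c)+s\,(c-\bar c),\qquad s:=s_1-s_0.
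\end{equation}
The function $s$ is cellwise constant. It is the right derivative of $\partial f(x,\cdot)$ at $\bar c(x)$ where $0<\bar c<1$, and zero elsewhere.

\subsection{Proof of Theorem~\ref{thm:special}}

\thmspecial*
\begin{proof}
In both settings $\partial\ell(c)=\partial f(c)=\tau_1(g)+\tau_2(g)\,c$ almost surely. Indeed, in \eqref{eq:test} we have $s=\tau_2(g)$ where $0<\bar c<1$, and $c=\bar c$ almost surely elsewhere. Calibration applies to $\tau_1(g)$ and multiaccuracy to $\tau_2(g)\,c$, so $|\err(\partial\ell(c))|\le\varepsilon/6+\varepsilon/6$. Apply Lemma~\ref{lm:tangent} with $B=2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

\thmconvex*
\begin{proof}
By \eqref{eq:test}, $\partial\ell(c)=u+s\,c$ with $u:=\partial f(\bar c)-s\,\bar c$. Both $u$ and $s$ are cellwise constant, with $|s|\le2$ and $|u|\le3$. Calibration applies to $u/3$ and multicalibration to $(s/2)\,c$, so $|\err(\partial\ell(c))|\le3\varepsilon/15+2\varepsilon/15=\varepsilon/3$. Apply Lemma~\ref{lm:tangent} in the deterministic setting with $B=1$.
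\end{proof}

\begin{remark}\label{rem:weaker}
The Lipschitz assumption was used only to obtain $|s|\le2$, so it is enough that $\partial f$ be $2$-Lipschitz. In particular, one may add to any function of the task a real-valued convex function of the action, such as the non-Lipschitz regularizer $a\log a$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:general}}

\thmgeneral*
\begin{proof}
In the randomized setting, $\partial\ell(c)=\partial f(c)$ is a $[-1,1]$-valued function of $(g,c)$. Level-set multiaccuracy gives $|\err(\partial\ell(c))|\le\varepsilon/3$. Apply Lemma~\ref{lm:tangent} with $B=1$.
\end{proof}

\section{A Counterexample to Smaller Constants}\label{sec:counter}

The following example is not needed for the proofs above. It shows that no other argument can improve the constant that the tangent gives.

\begin{claim}
Theorem~\ref{thm:convex} is false if both occurrences of $15$ are replaced by any $K\in(0,15)$.
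\end{claim}
\begin{proof}
Choose $d\in(0,1/16)$ so small that, with $\varepsilon:=Kd$, the number
\[
\gamma:=(1-16d)(5d-16d^2)-\varepsilon/3
\]
is positive. Note that $\gamma<5d$. Let $X$ consist of the groups $\{x_0,x_1\}$ and $\{x_2\}$. Under $\cD$, the pairs $(x_0,0)$ and $(x_1,1)$ each have probability $(1-16d)/2$, and $(x_2,0)$ has probability $16d$. Let $p=1/2+d$ on the first group and $p(x_2)=0$. Let $\cC=\{c\}$, where $c(x_0)=1-8d$, $c(x_1)=1$ and $c(x_2)=0$.

The cells are the two groups, and the residual $y-p(x)$ vanishes on the second. So the calibration error is $|\err(1)|=(1-16d)d$, and the multicalibration error is $|\err(c)|=(1-16d)(1+4d)d$. Both are at most $d=\varepsilon/K$.

Let $T$ have the objective $f_0(x,a,y)=a\cdot\mathbf 1(x=x_2)$ and the single constraint
\[
f_1(x,a,y)=\begin{cases}
|a-c(x_y)|+(1-8d)(y-1/2), & x\in\{x_0,x_1\},\\
-\gamma a/(16d), & x=x_2.
\end{cases}
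\]
These are convex $1$-Lipschitz group functions with $|\partial f_j|\le1$. Since $R(f_0,c)=R(f_1,c)=0$, we have $\beta^*=0$.

Under $\cD_p$, a constant action $a$ on the first group gives $f_1$ the conditional mean
\[
(\tfrac12+d)\,|a-1|+(\tfrac12-d)\,|a-1+8d|+(1-8d)d\;\ge\;5d-16d^2,
\]
with equality at $a=1$. Hence every $h\in\cC_p(g)$ has $R_p(f_1,h)\ge\varepsilon/3+\gamma(1-h(x_2))$, with equality for $h\equiv1$. It follows that $\beta=16d$ and that $h\equiv1$ lies in $\sol_{\cD_p}(T,\beta+\varepsilon/3,2\varepsilon/3)$. Its true objective is $16d>\beta^*+\varepsilon$, so $p$ is not a $(\{T\},\cC,\cC_p(g),\varepsilon)$-omnipredictor.
\end{proof}

\end{document}
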